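# The Price of Linear Feedback in Strategic Inference: A Sharp $T^{2/3}$ Law for Stable Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Stackelberg game of Hu, Ralston, Yang and Zhou, a leader tracks a reference while steering so that a hidden parameter of the follower can be estimated with small variance. Their analytical controls come from a Fisher information surrogate and are affine in the leader's history. We determine how much can be gained by going beyond such controls.

Under a sign condition that holds whenever both agents have stable dynamics, the largest advantage of nonlinear over affine feedback, taken over all references, initial states and inference weights, is asymptotic to $c_*\varepsilon\tau^{2/3}$ for long horizons. Here $\tau$ is the rescaled horizon, $\varepsilon$ is an explicit unit of cost, and $c_*=0.308\ldots$ is a universal constant given in closed form. With a suitable inference weight, every zero-mean periodic reference attains this rate and constant.

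For arbitrary coefficients, unrestricted feedback comes within a logarithm of the Jensen bound that motivates the surrogate. The surrogate's own optimizers need not. Under the sign condition, with zero reference and initial state and a fixed horizon, their excess cost grows at least like $\lambda_L^{2/3}$ in the inference weight, while the optimal excess cost grows like $\lambda_L^{1/2}$.

## 1. Introduction

Experiments on dynamical systems are often designed by maximizing expected information, which for linear dynamics leads to Riccati equations and linear feedback. The variance of the resulting estimator, however, is governed by the expected *reciprocal* of the information actually collected. When the experiment is itself driven by noise, the two criteria differ, and one would like to know what linear designs lose.

In this paper, we answer this question for the strategic inference game of Hu, Ralston, Yang and Zhou [6]. A leader controls
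$$dX_t=(A_LX_t+B_Lu_t)\,dt+\sigma_L\,dW_t,\qquad X_0=x_0,$$
and tracks a continuous reference $F$ at cost
$$J_{\rm P}(u)=\mathbb E\Big[\int_0^T\Big(\frac{Q_L}2(X_t-F(t))^2+\frac{R_L}2u_t^2\Big)dt+\frac{Q_{L,T}}2(X_T-F(T))^2\Big].$$
A follower sees the path $X$ and then tracks $MX$, where $M$ is hidden from the leader. Given $X$, the maximum likelihood estimator (MLE) of $M$ has law $\mathcal N(M,1/\mathcal I(X))$, for a quadratic functional $\mathcal I$ recalled in Section 2. The two objectives of [6] are
$$J_{\rm Var}(u)=J_{\rm P}(u)+\lambda_L\,\mathbb E[1/\mathcal I(X)],\qquad J_I(u)=J_{\rm P}(u)-\lambda'\,\mathbb E[\mathcal I(X)],$$
with weights $\lambda_L>0$ and $\lambda'\ge0$. There, $J_{\rm Var}$ is treated by recurrent networks. The Fisher information (FI) objective $J_I$ is motivated by Jensen's inequality and solved by an affine feedback.

We compare the values
$$J^0=\inf_uJ_{\rm P},\quad J^{\rm low}=\inf_u\Big\{J_{\rm P}+\frac{\lambda_L}{\mathbb E\,\mathcal I}\Big\},\quad J^*=\inf_uJ_{\rm Var},\quad J^{\rm aff}=\inf_{u\text{ affine}}J_{\rm Var},$$
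which satisfy $J^0\le J^{\rm low}\le J^*\le J^{\rm aff}$. Affine controls may have arbitrary memory and an arbitrary open-loop part. With subscript $F$ for the follower's coefficients, the natural units are
$$\varepsilon=\frac{R_L\sigma_L^2}{B_L^2},\qquad \kappa_i=\Big(A_i^2+\frac{B_i^2Q_i}{R_i}\Big)^{1/2}\ \ (i=L,F),\qquad \tau=\frac{\kappa_L\kappa_F\,T}{\sqrt{\kappa_L^2+\kappa_F^2}}.$$
Most results use the condition
$$A_F\le0,\qquad A_L\le B_L^2Q_{L,T}/R_L,\tag{H}$$
which covers all stable agents, including those simulated in [6]. Table 1 summarizes the results.

**Table 1.** Performance of three classes of controls under $J_{\rm Var}$. Here $\Phi=(J^{\rm low}-J^0)/\varepsilon$.

| Controls | Benchmark | Loss, in units of $\varepsilon$ | Assumptions |
|---|---|---|---|
| Unrestricted | $J^{\rm low}$ | at most $\frac12\log(1+\Phi)+C$ | no sign condition |
| Affine | $J^*$ | $(c_*+o(1))\tau^{2/3}$ in the worst case | (H), $\tau\to\infty$ |
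| FI-optimal, any $\lambda'$ | $J^*$ | at least of order $\lambda_L^{2/3}$ | (H), $F=0$, $x_0=0$, fixed $T$, $\lambda_L\to\infty$ |

The argument has three steps:

- **Step 1: Diagonalization.** In suitable coordinates, the information is a squared norm and the tracking cost is a relative entropy. Affine controls correspond to Gaussian laws.
- **Step 2: Unrestricted laws.** The reciprocal cost confines the state to a thin spherical shell. Gaussian isoperimetry shows that this costs only a logarithm.
- **Step 3: Gaussian laws.** A Gaussian law can stay near the shell only by damping each slow mode separately. We compute the cost of doing so.

**Related Literature.** The closest work is [6]. It compares $J_{\rm Var}$ and $J_I$ numerically, but does not quantify the suboptimality of its controls for $J_{\rm Var}$. The follow-up [15] and the earlier work [5] also build their objectives from expected Fisher information. For linear regression with independent errors, Lane [11] shows that adapting a design to the observed information improves on every fixed design in conditional mean square error. Our competitors are already adaptive, since they may use any linear feedback.

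The classical example in which nonlinear control beats linear control is Witsenhausen's [16], and it relies on a nonclassical information pattern. Here the controller has perfect recall.

The entropy representation of control problems with matched noise is classical [3, 4, 8], and we claim no novelty for it. Best Gaussian approximation in relative entropy is studied in [14], with asymptotic results for concentrating measures in [10, 12]. Our quadratic tilt, and the transfer of mass to the leading mode, are borrowed from the spherical model of Berlin and Kac [1]. We are not aware of an earlier appearance of the $\tau^{2/3}$ law.

**Main Contributions.** The first contribution is a lower bound for all affine controls, with a matching construction. Under (H), these identify the exponent, the constant and the scaling function of the loss (Theorem 4.2). The same theorem limits what any nonlinear controller, including a recurrent network, can gain over the best affine one.

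The second contribution separates the Jensen bound from the controls it suggests. The bound is always accurate up to a logarithm (Theorem 3.1), whereas the FI-optimal controls can have the wrong order of cost (Proposition 3.2).

**Notations.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\ell^2$ or $L^2(0,T)$, $\|\cdot\|_p$ for $L^p$ norms of random variables, and $\mathrm{KL}$ for relative entropy. We set $\bar\tau=\sqrt{\pi^2+\tau^2}$ and $\ell(x)=\frac12(x-1-\log x)$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between lines.

Section 2 puts the leader's problem in entropy form. Section 3 studies the surrogate, Section 4 contains the main theorem, and Section 5 concludes. Proofs are in the appendices.

## 2. The Leader's Problem in Entropy Form

Throughout, $B_L,B_F\ne0$, and all cost weights and noise intensities are positive. As in [6], an *admissible* control is a measurable functional $u(t,X_{[0,t]})$ bounded by a constant times $1+\sup_{t'\le t}|X_{t'}|$. The state equation then has a weak solution, unique in law [9, Section 5.3]. An admissible control is *affine* if $u(t,\cdot)$ is affine for each $t$.

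For $i=L,F$, let $f_i$ be the closed-loop coefficient of agent $i$'s tracking problem. The standard Riccati equation, which is globally solvable, reads
$$\dot f_i=\kappa_i^2-f_i^2,\qquad f_F(T)=A_F,\qquad f_L(T)=A_L-B_L^2Q_{L,T}/R_L.$$
Thus (H) says that $f_L(T),f_F(T)\le0$. Define $(G_iy)(t)=\int_0^t\exp(\int_{t'}^tf_i)\,y(t')\,dt'$. By [6, (2.6) and (3.1)], the follower's optimal state solves
$$dX^F_t=\Big(f_F(t)X_t^F+\frac{B_F^2Q_F}{R_F}M\,(G_F^*X)(t)\Big)dt+\sigma_F\,dW^F_t,$$
with $W^F$ independent of $X$. The information about $M$ is therefore
$$\mathcal I(X)=c_F\|G_F^*X\|^2,\qquad c_F=\frac{B_F^4Q_F^2}{\sigma_F^2R_F^2}.$$

The operator $G_F^*G_L$ is Hilbert–Schmidt and injective, with dense range. Hence $G_F^*G_L\phi_j=\sqrt{\alpha_j}\,\psi_j$ for orthonormal bases $(\phi_j)$, $(\psi_j)$ and a summable sequence $\alpha_1\ge\alpha_2\ge\dots>0$. Set
$$\xi_j=\frac{\langle G_F^*X,\psi_j\rangle}{\sigma_L\sqrt{2\alpha_1}},\qquad S=\|\xi\|^2,\qquad e_j=\frac{\alpha_1}{\alpha_j}-1,\qquad s=\Big(\frac{\lambda_L}{2\varepsilon c_F\sigma_L^2\alpha_1}\Big)^{1/2},$$
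so that $\lambda_L/\mathcal I=\varepsilon s^2/S$.

Let $u^0$ be the affine feedback that minimizes $J_{\rm P}$, and let $\mu$ be the law of $\xi$ under $u^0$. If $W^0$ denotes the driving Brownian motion under $u^0$, then
$$\xi_j=m_j+\frac1{\sqrt{2(1+e_j)}}\int_0^T\phi_j\,dW^0\tag{2.1}$$
for some $m\in\ell^2$. In particular, $\mu$ is a product of Gaussian laws. If $F=0$ and $x_0=0$, then $m=0$.

**Proposition 2.1.** *Let $\mathcal J(\nu)=\mathbb E_\nu[s^2/S]+\mathrm{KL}(\nu\|\mu)$.*

1. *If $\xi$ has law $\nu$ under an admissible $u$, then $J_{\rm P}(u)=J^0+\varepsilon\,\mathrm{KL}(\nu\|\mu)$ and $J_{\rm Var}(u)=J^0+\varepsilon\mathcal J(\nu)$.*
2. *$J^*=J^0-\varepsilon\log\mathbb E_\mu e^{-s^2/S}$.*
3. *$J^{\rm aff}=J^0+\varepsilon\inf\{\mathcal J(\nu):\nu\text{ Gaussian on }\ell^2\}$.*

Condition (H) lets us locate the singular values.

**Lemma 2.2.** *Assume (H). Then $\alpha_j^{-1}=(\kappa_L^2+\omega_j^2)(\kappa_F^2+\omega_j^2)$ with $(j-\frac12)\pi/T\le\omega_j\le j\pi/T$. Consequently,*
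$$\big(\pi(j-1)/\bar\tau\big)^2\le e_j\le16j^4.\tag{2.2}$$
*Moreover, $\tau^{2/3}e_j\to p^2$ whenever $\tau\to\infty$ and $\pi j\tau^{-2/3}\to p$, even if the coefficients vary along the sequence.*

Both statements are proved in Appendix A.

**Remark 2.3** (Other estimators and randomization). Under a $\mathcal N(0,n)$ prior on $M$, the Bayes risk is $\mathbb E[1/(\mathcal I+1/n)]$, which increases to $\mathbb E[1/\mathcal I]$. Our lower bounds therefore persist if the MLE is replaced by any estimator judged by its worst-case mean square error. Drawing an affine rule at random, independently of the noise, does not help either, because $J_{\rm Var}$ is an expectation.

## 3. The Fisher Information Surrogate

For $0\le\theta<1$, let $\Lambda(\theta)=\log\mathbb E_\mu e^{\theta S}$ and $d\nu_\theta=e^{\theta S-\Lambda(\theta)}d\mu$. Then $\nu_\theta=\bigotimes_j\mathcal N(a_j,w_j)$, where
$$q_j=1-\theta+e_j,\qquad w_j=\frac1{2q_j},\qquad a_j=\frac{(1+e_j)m_j}{q_j}.$$
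The mean of $S$ under $\nu_\theta$ is
$$r=\Lambda'(\theta)=\|a\|^2+\sum_jw_j\ge\tfrac12.$$
As $\theta$ runs through $(0,1)$, the quantity $\sqrt\theta\,r$ increases from $0$ to $\infty$. Unless stated otherwise, $\theta$ is fixed from now on by
$$\sqrt\theta\,r=s.\tag{3.1}$$

Put $U=\theta(S-r)^2/S$ and $\Phi=2\theta r-\Lambda(\theta)$. Since $s^2/S=U-\theta S+2\theta r$, every $\nu$ with $\mathbb E_\nu S<\infty$ satisfies
$$\mathcal J(\nu)=\Phi+\mathbb E_\nu U+\mathrm{KL}(\nu\|\nu_\theta).$$
Proposition 2.1 now gives
$$J^*=J^0+\varepsilon(\Phi+\Delta),\qquad J^{\rm aff}=J^0+\varepsilon(\Phi+\Delta_G),\tag{3.2}$$
where
$$\Delta=-\log\mathbb E_{\nu_\theta}e^{-U},\qquad \Delta_G=\inf_{\nu\text{ Gaussian}}\big\{\mathbb E_\nu U+\mathrm{KL}(\nu\|\nu_\theta)\big\}.$$
By convexity, $0\le\Lambda(\theta)\le\theta r$, so $\theta r\le\Phi\le2\theta r$.

**Theorem 3.1.** *With or without (H), $J^{\rm low}=J^0+\varepsilon\Phi$ and*
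$$0\le\frac{J^*-J^{\rm low}}\varepsilon=\Delta\le\frac12\log(1+\Phi)+C.$$
*The factor $\frac12$ is optimal. Indeed, if (H) holds, $F=0$ and $x_0=0$, then $\Delta=\frac12\log\Phi+O(1)$ as $\lambda_L\to\infty$ with the other data fixed.*

The value suggested by the surrogate is thus nearly attainable. The next result shows that the surrogate's controls can be far from attaining it.

**Proposition 3.2.** *Assume (H), $F=0$ and $x_0=0$, and fix $T$ and the coefficients. As $\lambda_L\to\infty$, $J^*-J^0$ is of order $\lambda_L^{1/2}$. In contrast, there is $c'>0$ such that, for all large $\lambda_L$,*
$$J_{\rm Var}(u)-J^0\ge c'\lambda_L^{2/3}$$
*for every admissible $u$ that minimizes $J_I$ for some $\lambda'\ge0$.*

See Appendix B for both proofs. By completion of squares, the Riccati feedback of [6, Proposition 3.3] minimizes $J_I$ over all admissible controls whenever it exists on $[0,T]$. Proposition 3.2 therefore applies to it, however its weight is tuned.

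## 4. Affine *vs.* Nonlinear Feedback

We now allow every affine control and study the normalized loss
$$\Gamma=\frac{J^{\rm aff}-J^*}{\varepsilon}=\Delta_G-\Delta.$$

### 4.1. Finite Horizons

For $q,r>0$ and $\zeta\ge0$, define
$$H_r(q,\zeta)=\min_{v>0}\Big\{\frac{2v^2}r+\ell(2qv)+\zeta\Big(\frac1{2q}-v\Big)\Big\},\qquad D=\max_{0\le\zeta\le q_1}\sum_{j\ge2}H_r(q_j,\zeta).\tag{4.1}$$
Here $v$ is the variance assigned to one mode. The three terms account for the fluctuation that this mode adds to $S$, the effort of changing its variance, and the cost of replacing the lost information. Let
$$\beta=\frac{2^{5/4}}{5\pi}\,\mathrm B\big(\tfrac34,\tfrac12\big)=0.3628\ldots,$$
where $\mathrm B$ is Euler's beta function.

**Proposition 4.1.** *Assume (H). For all $T$, $\lambda_L$, $F$ and $x_0$,*
$$D-C\sqrt D-C\|a\|-C\log(2+r)\ \le\ \Gamma\ \le\ D+C\sqrt D+C\log\bar\tau,\tag{4.2}$$
*and*
$$0\le D\le\min\big\{1/q_1,\ 4\sqrt r,\ \beta\bar\tau r^{-1/4}\big\}.\tag{4.3}$$

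The proof is in Appendix C. The error in the upper bound involves $\log\bar\tau$ but not $\log r$, which allows us to take the supremum over all weights.

### 4.2. Long Horizons

For $z>0$, put $\delta=1/(4z)$ and
$$\mathcal G(z)=\max_{0\le\zeta\le\delta^2}\ \frac1\pi\int_0^\infty H_z(p^2+\delta^2,\zeta)\,dp.$$
Also set
$$\lambda_0=\frac{2\varepsilon c_F\sigma_L^2}{\kappa_L^2\kappa_F^2},\qquad z_*=(4\beta)^{-4/3}=0.608\ldots,\qquad c_*=\frac3{16}(4\beta)^{4/3}=0.308\ldots$$

**Theorem 4.2.** *Assume (H).*

**(a)** *For all $T$, $\lambda_L$, $F$ and $x_0$, one has $J^{\rm aff}-J^*\le C\varepsilon(1+\tau^{2/3})$.*

**(b)** *As $\tau\to\infty$, uniformly over coefficients satisfying (H),*
$$\sup_{\lambda_L,\,F,\,x_0}\big(J^{\rm aff}-J^*\big)=(c_*+o(1))\,\varepsilon\,\tau^{2/3}.$$

**(c)** *Fix the coefficients, any $x_0$, and a continuous periodic $F$ with zero mean. If $T\to\infty$ and $\lambda_L\sim\lambda_0z^2\tau^{8/3}$ for some $z>0$, then*
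$$J^{\rm aff}-J^*=(\mathcal G(z)+o(1))\,\varepsilon\,\tau^{2/3}.$$
*The function $\mathcal G$ is positive, equals $\beta z^{-1/4}-1/(16z)$ for $z\ge0.18$, and attains its maximum $c_*$ at $z_*$.*

The proof is in Appendix D. By part (a), the unbounded loss in Proposition 3.2 is caused by the surrogate: at a fixed horizon, the best affine control loses only a bounded amount.

**Remark 4.3** (Interpretation of the exponent). The penalty $U$ tolerates fluctuations of $S$ of size $\sqrt r$. A nonlinear controller only has to regulate the sum $S$. An affine controller has to damp every mode whose variance exceeds $\sqrt r$. There are at most $\sqrt r$ such modes, since the variances sum to at most $r$. There are also at most about $\tau r^{-1/4}$ of them, by (2.2). The two counts agree at $r\approx\tau^{4/3}$, where both equal $\tau^{2/3}$.

In this regime $J^*-J^0$ has order $\varepsilon\tau^{4/3}$. The loss is unbounded, but it is a second-order term, comparable to the square root of the normalized excess cost.

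**Remark 4.4** (The configuration of [6]). The coefficients simulated in [6] satisfy (H), with $\tau=T$, $\varepsilon=0.01$ and $\lambda_0=0.005$. Keep their initial state and their reference $0.1\sin(4\pi t)$, and let the horizon grow. For $\lambda_L=\lambda_0z_*^2T^{8/3}$, the best affine control loses about $0.00308\,T^{2/3}$. Asymptotically, no other reference, initial state or weight makes it lose more.

## 5. Conclusions and Future Work

We have quantified how far the linear-quadratic approach to strategic inference can be improved. Under (H), changing from FI-optimal controls to other affine controls can improve the order of the cost. Changing from affine to nonlinear controls gains at most $(c_*+o(1))\varepsilon\tau^{2/3}$, and this amount is attained. No control goes below the Jensen bound, and the optimum lies within a logarithm of it.

Several questions remain. Without (H), the leading mode may localize near the terminal time, and we do not determine the affine loss in that case. For vector-valued agents with matched noise, we expect the exponent to depend on the shape of the spectrum near its top. It would also be useful to find a simple nonlinear rule that achieves the logarithmic bound, for instance by updating the FI weight according to the information collected so far.

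## Appendix A. Proofs of Proposition 2.1 and Lemma 2.2

*Proof of Proposition 2.1.* **Part 1.** Completion of squares and Girsanov's theorem give, respectively,
$$J_{\rm P}(u)-J^0=\frac{R_L}2\,\mathbb E\int_0^T(u_t-u^0(t,X_t))^2dt,\qquad \mathrm{KL}(\mathbb P^u\|\mathbb P^{u^0})=\frac{B_L^2}{2\sigma_L^2}\,\mathbb E\int_0^T(u_t-u^0(t,X_t))^2dt,$$
where $\mathbb P^u$ is the law of $X$. Girsanov's theorem applies because of linear growth [9, Corollary 3.5.16]. The map $X\mapsto\xi$ is continuous and injective, so it preserves relative entropy.

For the other parts, note that $W^0$ is a bounded, causal, affine function of $X$. If a density process satisfies $dN_t=N_t\gamma_t\,dW^0_t$, then the corresponding law is produced by the control $u^0+(\sigma_L/B_L)\gamma$, provided this control is admissible.

**Part 2.** The inequality $\mathcal J(\nu)\ge-\log\mathbb E_\mu e^{-s^2/S}$ is the Gibbs variational inequality.

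For the converse, let $\varphi_n=s^2/(S+1/n)$. This is a bounded smooth function of $\xi$ with bounded gradient. Since $G_L$ has a bounded kernel, the Malliavin derivative $\mathsf D_t\varphi_n$ is bounded uniformly in $t$. By the Clark–Ocone formula [13, Proposition 1.3.14], the law $\nu_n\propto e^{-\varphi_n}\mu$ has
$$\gamma_t=-\frac{\mathbb E_\mu[e^{-\varphi_n}\mathsf D_t\varphi_n\mid X_{[0,t]}]}{\mathbb E_\mu[e^{-\varphi_n}\mid X_{[0,t]}]}.$$
This is bounded, so $\nu_n$ comes from an admissible control. Moreover,
$$\mathcal J(\nu_n)=-\log\mathbb E_\mu e^{-\varphi_n}+\mathbb E_{\nu_n}[s^2/S-\varphi_n].$$
The last term is at most $\mathbb E_\mu[s^2/S-\varphi_n]/\mathbb E_\mu e^{-s^2/S}$. It tends to zero because $1/S\le1/(\xi_1^2+\xi_2^2+\xi_3^2)$ is $\mu$-integrable.

**Part 3.** Under an affine control, Picard iteration shows that $X$ is affine in the driving noise, so $\nu$ is Gaussian.

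Conversely, let $\nu$ be Gaussian with $\mathrm{KL}(\nu\|\mu)<\infty$. Its finite-dimensional marginals are nondegenerate. Let $\nu^n$ be the product of its marginal on the first $n$ coordinates and the marginal of $\mu$ on the others. Then
$$\mathrm{KL}(\nu^n\|\mu)\le\mathrm{KL}(\nu\|\mu),\qquad \limsup_n\mathbb E_{\nu^n}[1/S]\le\mathbb E_\nu[1/S],\qquad \mathbb E_{\nu^n}S\to\mathbb E_\nu S.\tag{A.1}$$
The middle claim follows from $1/S\le1/\sum_{j\le n}\xi_j^2$ and dominated convergence.

It remains to realize $\nu^n$. Let $\phi=(\phi_1,\dots,\phi_n)^\top$, which is $C^1$ because $\phi_j=\alpha_j^{-1/2}G_L^*G_F\psi_j$. Put $Z_t=\int_0^t\phi\,dW^0$ and $\Sigma_t=\int_t^T\phi\phi^\top\le I$. By (2.1), $d\nu^n/d\mu$ is proportional to $\exp(-\frac12Z_T^\top PZ_T+p^\top Z_T)$, for a vector $p$ and a symmetric matrix $P$ with $I+P>0$. Gaussian integration gives
$$\gamma_t=\phi(t)^\top(I+P\Sigma_t)^{-1}(p-PZ_t).$$
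The inverse exists and is continuous on $[0,T]$, since
$$I+\Sigma_t^{1/2}P\Sigma_t^{1/2}=(I-\Sigma_t)+\Sigma_t^{1/2}(I+P)\Sigma_t^{1/2}>0.$$
After integration by parts, $Z_t$ is a bounded affine functional of $X_{[0,t]}$. The resulting control is therefore admissible and affine. ∎

*Proof of Lemma 2.2.* Let $\mathcal C_i=G_iG_i^*$. The quadratic form of $\mathcal C_i^{-1}$ has domain $\{y\in H^1:y(0)=0\}$ and equals
$$\int_0^T(\dot y-f_iy)^2dt=\int_0^T(\dot y^2+\kappa_i^2y^2)\,dt-f_i(T)y(T)^2.$$
Under (H), this form dominates the one with a Neumann condition at $T$ and extends the one with a Dirichlet condition at $T$. Hence $\mathcal C_i^{\rm Dir}\le\mathcal C_i\le\mathcal C_i^{\rm Neu}$.

The $\alpha_j$ are the eigenvalues of both $\mathcal C_L^{1/2}\mathcal C_F\mathcal C_L^{1/2}$ and $\mathcal C_F^{1/2}\mathcal C_L\mathcal C_F^{1/2}$. By the min–max principle, they are monotone in each of $\mathcal C_L$ and $\mathcal C_F$. The two Dirichlet operators share the eigenfunctions $\sin(j\pi t/T)$, and the two Neumann operators share $\sin((j-\frac12)\pi t/T)$. This proves the first claim.

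Put $p_j=\omega_jT/\tau\in[(j-\frac12)\pi/\tau,\,j\pi/\tau]$ and $E(p)=p^2+\chi p^4$, where $\chi=\kappa_L^2\kappa_F^2/(\kappa_L^2+\kappa_F^2)^2\le\frac14$. Then
$$1+e_j=\frac{1+E(p_j)}{1+E(p_1)}.$$
This gives the stated limit. Since $p_j\le2jp_1$, it also gives the upper bound in (2.2). Finally, $E(xp)\ge x^2E(p)$ for $x\ge1$, so for $j\ge2$,
$$e_j\ge\big((j-\tfrac12)^2-1\big)\frac{E(\pi/\tau)}{1+E(\pi/\tau)}\ge(j-1)^2\frac{\pi^2}{\pi^2+\tau^2}.\qquad∎$$

## Appendix B. Proofs of Theorem 3.1 and Proposition 3.2

We use two classical facts.

- *Hypercontractivity* [7, Chapter 5]. If $Y$ is an $L^2$ limit of polynomials of degree at most two in jointly Gaussian variables, then $\|Y\|_p\le(p-1)\|Y\|_2$ for $p\ge2$.
- *Gaussian isoperimetry* [2]. Let $\mathsf N$ be the standard normal distribution function. If a set has measure $\mathsf N(x)$ under the standard Gaussian law on $\mathbb R^{\mathbb N}$, then its enlargement by the $\ell^2$ ball of radius $t$ has measure at least $\mathsf N(x+t)$.

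Under (H), the bound (2.2) also gives
$$\sum_{j\ge2}w_j\le\sum_{j\ge2}\frac1{2e_j}\le\frac{\bar\tau^2}{12}.\tag{B.1}$$

The following lemma identifies a cost that every control pays for the leading mode. Define
$$R=a_1^2+w_1\le r,\qquad \Theta=\tfrac12\log\max\{1,\,w_1R/r\}.$$

**Lemma B.1.** *Under (H), $\Delta\ge\Theta-\log\bar\tau-C$.*

*Proof.* Since $\Delta\ge0$, we may assume $\Theta>0$. Then $w_1>1$, so $\theta>\frac12$. Work under $\nu_\theta$ and let $S'=S-\xi_1^2$, which has mean $r-R$. We split $\mathbb Ee^{-U}$ over three events.

First consider $\{\xi_1^2\ge R/4\}$. On this range, the density of $\xi_1^2$ is at most $(w_1R)^{-1/2}$. Also $U\ge\frac12(\sqrt S-\sqrt r)^2$. Conditioning on $S'$, the contribution is at most
$$(w_1R)^{-1/2}\int_0^\infty e^{-(\sqrt y-\sqrt r)^2/2}dy\le C\sqrt{r/(w_1R)}.$$

Next consider $\{S'-\mathbb ES'\ge R/2\}$. Since $\operatorname{Var}S'\le4w_2r\le\bar\tau^2r$, its probability is at most $2\bar\tau\sqrt r/R$.

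Outside these two events, $S<r-R/4$. Hence $U\ge R^2/(32r)$ and $e^{-U}\le C\sqrt r/R$.

Since $R\ge\sqrt{w_1R}$, the three bounds give $e^{-\Delta}\le C\bar\tau e^{-\Theta}$. ∎

*Proof of Theorem 3.1.* For the law $\nu$ of an admissible control,
$$\frac{s^2}{\mathbb E_\nu S}\ge2\theta r-\theta\,\mathbb E_\nu S,\qquad \mathrm{KL}(\nu\|\mu)\ge\theta\,\mathbb E_\nu S-\Lambda(\theta).$$
Both are equalities at $\nu_\theta$. Together with (A.1), this proves $J^{\rm low}=J^0+\varepsilon\Phi$.

Now work under $\nu_\theta$ and let $Y=S-r$, which has mean zero. Hölder's inequality and hypercontractivity give $\|Y\|_1\ge\|Y\|_2^3/\|Y\|_4^2\ge\|Y\|_2/9$. Since $\mathbb EY_\pm=\|Y\|_1/2$, the Cauchy–Schwarz inequality yields $\mathbb P(\pm Y>0)\ge1/324$.

As a function of the standardized coordinates, $\sqrt{\theta S}$ is $\sqrt{\theta w_1}$-Lipschitz. Applying isoperimetry to $\{S\le r\}$, we get
$$\mathbb P\big(\sqrt{\theta r}<\sqrt{\theta S}\le\sqrt{\theta r}+1\big)\ge c\,(1+\theta w_1)^{-1/2}.$$
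On this event, $U=(\sqrt{\theta S}-\sqrt{\theta r})^2(1+\sqrt{r/S})^2\le4$. Hence
$$\Delta\le\tfrac12\log(1+\theta w_1)+C.\tag{B.2}$$
The upper bound follows from $\theta w_1\le\theta r\le\Phi$.

In the setting of the last claim, $a=0$, $\theta\to1$, and $r=w_1+O(1)$ by (B.1). Therefore $\Theta=\frac12\log\Phi+O(1)$, and Lemma B.1 applies. ∎

*Proof of Proposition 3.2.* Since $\theta\to1$ and $\sqrt\theta\,s\le\Phi\le2s$, Theorem 3.1 shows that $J^*-J^0$ has order $s$, that is, $\lambda_L^{1/2}$.

By Proposition 2.1, $J_I=J^0+\varepsilon(\mathrm{KL}(\nu\|\mu)-\theta'\mathbb E_\nu S)$, with $\theta'$ proportional to $\lambda'$. If $\theta'\ge1$, sending the variance of $\xi_1$ to infinity drives this to $-\infty$, so there is no minimizer. If $\theta'<1$, the bracket equals $\mathrm{KL}(\nu\|\nu_{\theta'})-\Lambda(\theta')$. Its infimum over admissible controls is $-\Lambda(\theta')$ by (A.1), so any minimizer has law $\nu_{\theta'}$.

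Under this law, $\xi_1\sim\mathcal N(0,w)$ for some $w\ge\frac12$, and $\mathbb P(|\xi_1|\le1)\ge cw^{-1/2}$. By (B.1), the independent event $\{\sum_{j\ge2}\xi_j^2\le\bar\tau^2\}$ has probability at least $\frac12$. Also $\mathrm{KL}(\nu_{\theta'}\|\mu)\ge\ell(2w)\ge(w-1)/2$. Thus
$$\mathcal J(\nu_{\theta'})\ge\frac{cs^2}{\bar\tau^2\sqrt w}+\frac{w-1}2\ge c\,(s/\bar\tau)^{4/3}-\frac12.\qquad∎$$

## Appendix C. Proof of Proposition 4.1

We first compare the penalty $U$ with a second moment.

**Lemma C.1.** *Let $\xi\sim\mathcal N(b,V)$ in $\ell^2$ with $V\neq0$, let $r\ge\frac12$, and put*
$$d^2=\mathbb E(S-r)^2=2\operatorname{tr}V^2+4\langle b,Vb\rangle+(\mathbb ES-r)^2.$$

1. *One has $\mathbb E[(S-r)^2/S]\ge d^2/(r+8d)$.*
2. *If $d^2\le Kr^{3/2}$ and $V$ has nine eigenvalues at least $1/K$, then $\mathbb E[(S-r)^2/S]\le(1+C_Kr^{-1/4})\,d^2/r$, where $C_K$ depends only on $K$.*

*Proof.* By Cauchy–Schwarz, $d^4\le\mathbb E[(S-r)^2/S]\;\mathbb E[(S-r)^2S]$. By hypercontractivity, the last factor is at most $rd^2+8d^3$. This proves part 1.

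For part 2, the projection of $\xi$ on the nine eigenvectors has a bounded density. Since $|x|^{-8}$ is locally integrable in $\mathbb R^9$, we get $\mathbb ES^{-4}\le C_K$. In an eigenbasis of $V$, with eigenvalues $v_j$, we have for $t\ge0$
$$\log\mathbb Ee^{-tS}=-\sum_j\Big(\frac12\log(1+2tv_j)+\frac{tb_j^2}{1+2tv_j}\Big)\le-t\,\mathbb ES+\frac{t^2}2\operatorname{Var}S.$$
If $r$ is large in terms of $K$, then $\mathbb ES\ge r-d\ge3r/4$. Chernoff's bound then gives $\mathbb P(S\le r/2)\le e^{-\sqrt r/(32K)}$, and so
$$\mathbb ES^{-2}\le4r^{-2}+\big(\mathbb ES^{-4}\;\mathbb P(S\le r/2)\big)^{1/2}\le C_Kr^{-2}.$$
For the remaining values of $r$, the same bound follows from $\mathbb ES^{-4}\le C_K$. Finally,
$$\mathbb E\frac{(S-r)^2}S=\frac{d^2}r-\mathbb E\frac{(S-r)^3}{rS}\le\frac{d^2}r+\frac{\|S-r\|_6^3\,\|1/S\|_2}r\le\frac{d^2}r+C_K\frac{d^3}{r^2},$$
and $d/r\le\sqrt K\,r^{-1/4}$. ∎

*Proof of Proposition 4.1.*

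**Step 1: The function $H$.** Testing $v=1/(2q)$ in (4.1), and separately dropping the nonnegative terms $\ell(2qv)$ and $\zeta/(2q)$, gives
$$-\frac{\zeta^2r}8\le H_r(q,\zeta)\le\frac1{2rq^2}.\tag{C.1}$$
The minimizer in (4.1) is the unique positive root of
$$\frac{4v}r+q-\zeta=\frac1{2v}.\tag{C.2}$$
Write $h_r(q)=H_r(q,0)>0$. For $\zeta<q$, rearranging the expression being minimized gives
$$H_r(q,\zeta)=h_r(q-\zeta)+\frac12\Big(\frac\zeta q+\log\Big(1-\frac\zeta q\Big)\Big)\le h_r(q-\zeta).\tag{C.3}$$

For $\zeta=0$, write the minimizer as $v=y\sqrt{r/8}$ with $0<y<1$. Then
$$q=\sqrt{2/r}\,(1/y-y),\qquad h_r(q)=-\tfrac14y^2-\tfrac12\log(1-y^2).\tag{C.4}$$
Thus $h_r$ is decreasing. Integration by parts, together with $\mathrm B(\frac74,\frac12)=\frac35\mathrm B(\frac34,\frac12)$, yields
$$\frac1\pi\int_0^\infty h_r(p^2)\,dp=\frac{(2/r)^{1/4}}{2\pi}\int_0^1\frac{y^{1/2}(1+y^2)}{\sqrt{1-y^2}}\,dy=\beta r^{-1/4}.\tag{C.5}$$

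**Step 2: The maximizer and the bounds on $D$.** For $\zeta\in[0,q_1]$ and $j\ge2$, let $v_j$ solve (C.2) with $q=q_j$. Since $q_j-\zeta\ge e_j$,
$$v_j\le\min\big\{\sqrt{r/8},\ 1/(2e_j)\big\}.\tag{C.6}$$
The sum defining $D$ is therefore differentiable in $\zeta$, with derivative $\eta=\sum_{j\ge2}(w_j-v_j)$. This derivative is positive at $\zeta=0$. From now on, let $\zeta$ be a maximizer. Then
$$0\le\eta\le\bar\tau^2,\qquad q_1\eta=\zeta\eta.\tag{C.7}$$
Since $\eta\ge0$, some $j$ has $v_j\le w_j$. For that $j$, (C.2) gives $\zeta\le4v_j/r$, and hence
$$\zeta\le\sqrt{2/r}.\tag{C.8}$$

We can now prove (4.3).

- Taking $\zeta=0$ in the maximum shows $D\ge0$.
- By (C.1), $D\le2\sum_jw_j^2/r\le2w_1=1/q_1$.
- Testing $v=\min\{w_j,\sqrt r\}$ and using (C.8) gives $H_r(q_j,\zeta)\le4w_j/\sqrt r$, so $D\le4\sqrt r$.
- By (C.3), (2.2) and (C.5), $D\le\sum_{n\ge1}h_r\big((\pi n/\bar\tau)^2\big)\le\beta\bar\tau r^{-1/4}$.

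In particular, $r^{-1/4}D\le2\sqrt D$.

**Step 3: A good Gaussian law.** Let $v_1=\min\{w_1,r/R\}$, so that $\frac12\log(w_1/v_1)=\Theta$ and $v_1^2\le r$. Put $V_0=\operatorname{diag}(v_j)_{j\ge1}$. Let $b_j=a_j$ for $j\ge2$, and choose $b_1$ with $a_1b_1\ge0$ and
$$b_1^2=a_1^2+(w_1-v_1)+\eta.$$
Then $\|b\|^2+\operatorname{tr}V_0=r$. By (C.6), (C.7) and $R\ge\frac12$,
$$\langle b,V_0b\rangle\le(R+\bar\tau^2)\,r/R+\bar\tau^2r\le4\bar\tau^2r.$$
We reduce the variance in the direction of $b$ by setting
$$V=V_0-(1-\bar\tau^{-2})\frac{V_0b\otimes V_0b}{\langle b,V_0b\rangle},$$
with $V=V_0$ if $b=0$. Let $\nu=\mathcal N(b,V)$.

We have $0\le V\le V_0$, $\langle b,Vb\rangle\le4r$, and $\operatorname{tr}(V_0-V)\le\sup_jv_j\le\sqrt r$. Therefore
$$d^2\le2\sum_{j\ge2}v_j^2+19r.$$
Since $\sum_{j\ge2}v_j\le r$, this is at most $Cr^{3/2}$. By (C.2), (C.6) and (2.2), $v_j\ge c$ for $2\le j\le11$. As $V_0-V$ has rank at most one, $V$ has nine eigenvalues at least $c$. Lemma C.1 now gives
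$$\mathbb E_\nu U\le(1+Cr^{-1/4})\sum_{j\ge2}\frac{2v_j^2}r+C.\tag{C.9}$$

By (C.2), $\sum_j|v_j/w_j-1|<\infty$, so the usual trace and determinant formula for Gaussian relative entropy applies. Replacing $V_0$ by $V$ lowers the trace term and raises the determinant term by at most $\log\bar\tau$. Hence
$$\mathrm{KL}(\nu\|\nu_\theta)\le\sum_{j\ge1}\ell(v_j/w_j)+\log\bar\tau+q_1(b_1-a_1)^2.$$
Here $(b_1-a_1)^2\le w_1-v_1+\eta$ and $\ell(v_1/w_1)+q_1(w_1-v_1)=\Theta$. Using (C.7), we obtain
$$\mathrm{KL}(\nu\|\nu_\theta)\le\Theta+\log\bar\tau+\sum_{j\ge2}\ell(v_j/w_j)+\zeta\eta.\tag{C.10}$$

By definition, $D$ is the sum of the three nonnegative quantities $\sum_{j\ge2}2v_j^2/r$, $\sum_{j\ge2}\ell(v_j/w_j)$ and $\zeta\eta$. Adding (C.9) and (C.10) therefore gives
$$\Delta_G\le\Theta+D+C\sqrt D+\log\bar\tau+C.$$
Subtracting the bound of Lemma B.1 cancels $\Theta$ and proves the upper bound in (4.2).

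**Step 4: Every Gaussian law.** If $D\le2$, the lower bound in (4.2) follows from $\Gamma\ge0$. Assume $D>2$. Then $q_1<\frac12$ by (4.3), so $\theta>\frac12$.

Let $\nu=\mathcal N(b,V)$ be arbitrary, and write $\mathcal E=\mathbb E_\nu U+\mathrm{KL}(\nu\|\nu_\theta)$. We claim that
$$\mathcal E\ge D-C\sqrt D-C\|a\|.\tag{C.11}$$
We may assume $\mathcal E\le D\le4\sqrt r$. Lemma C.1 then gives $d^2\le8\sqrt r\,(r+8d)$, so $d\le Cr^{3/4}$. Consequently $\|b\|^2\le r+d\le Cr$, and
$$\mathcal E\ge\frac\theta{1+Cr^{-1/4}}\Big(\frac{d^2}r+\mathrm{KL}(\nu\|\nu_\theta)\Big).\tag{C.12}$$

Let $y=\mathbb E_\nu S-r=\|b\|^2-\|a\|^2-\sum_j(w_j-V_{jj})$. Then $d^2\ge2\sum_jV_{jj}^2+y^2$. Because $\nu_\theta$ is a product measure, the relative entropy is at least the sum of the relative entropies of the marginals. Since $q_j\ge\zeta$ for all $j$, this gives
$$\mathrm{KL}(\nu\|\nu_\theta)\ge\sum_j\ell(V_{jj}/w_j)+\zeta\|b-a\|^2.$$
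Furthermore,
$$\|b-a\|^2\ge y+\sum_j(w_j-V_{jj})-2\|a\|\|b\|.$$
Combining these three inequalities,
$$\frac{d^2}r+\mathrm{KL}(\nu\|\nu_\theta)\ge\sum_{j\ge1}H_r(q_j,\zeta)+\frac{y^2}r+\zeta y-2\zeta\|a\|\|b\|.$$

By (C.1) and (C.8), the term $j=1$ is at least $-\frac14$. Also $y^2/r+\zeta y\ge-\frac12$ and $\zeta\|b\|\le C$. The right side is thus at least $D-1-C\|a\|$. Insert this in (C.12), and use $(1-\theta)D=q_1D\le1$ and $r^{-1/4}D\le2\sqrt D$. This proves (C.11).

Finally, $\Delta\le\frac12\log(1+r)+C$ by (B.2). Subtracting this from (C.11) proves the lower bound in (4.2). ∎

## Appendix D. Proof of Theorem 4.2

We first show that a zero-mean periodic reference barely excites the slow modes.

**Lemma D.1.** *Fix coefficients satisfying (H), an initial state, and a continuous zero-mean periodic $F$. Let $T\to\infty$, and let $\theta\in(0,1)$ be any value with $\tau^{2/3}(1-\theta)$ bounded away from zero. Then $\|a\|^2=O(\tau)$.*

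*Proof.* In this proof, constants may depend on the fixed data. Let $\bar x$ be the mean of $X$ under $u^0$. It minimizes the deterministic tracking cost, so
$$-\bar x''+\kappa_L^2\bar x=\frac{B_L^2Q_L}{R_L}F,\qquad \bar x(0)=x_0,\qquad \bar x'(T)=f_L(T)\bar x(T)+\frac{B_L^2Q_{L,T}}{R_L}F(T).$$
Hence $\bar x=\Pi+k_1e^{-\kappa_Lt}+k_2e^{-\kappa_L(T-t)}$, where $\Pi$ is the periodic solution of the differential equation. The function $\Pi$ has zero mean. The constants $k_1,k_2$ stay bounded because $\kappa_L-f_L(T)>0$.

Put $y_j=G_F\psi_j$, so that $m_j=\langle\bar x,y_j\rangle/(\sigma_L\sqrt{2\alpha_1})$. The proof of Lemma 2.2 gives $\|G_F\|\le1/\kappa_F$ and $\alpha_1\to(\kappa_L\kappa_F)^{-2}$. Thus $\|y_j\|\le C$ and $\|m\|^2\le CT$.

Since $\mathcal C_F\mathcal C_Ly_j=\alpha_jy_j$, the function $y_j$ solves
$$(\kappa_L^2-\partial_t^2)(\kappa_F^2-\partial_t^2)y_j=\alpha_j^{-1}y_j,\qquad y_j(0)=y_j''(0)=0,\qquad y_j'(T)=A_Fy_j(T).$$
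The conditions at $0$ make $y_j$ a combination of $\sin\omega_jt$ and $\sinh\Omega_jt$, where $\Omega_j^2=\omega_j^2+\kappa_L^2+\kappa_F^2$. The condition at $T$, with $A_F\le0$, then gives
$$y_j=n_j(\sin\omega_jt+\rho_j\sinh\Omega_jt),\qquad |\rho_j|\cosh\Omega_jT\le\frac{\omega_j+|A_F|}{\Omega_j}\le2.$$
The second term in the bracket is bounded by $2e^{-\kappa_F(T-t)}$. Since $\omega_jT\ge\pi/2$, we also have $\int_0^T\sin^2\omega_jt\,dt\ge T/3$. Hence $|n_j|\le CT^{-1/2}$.

Let $P$ be a period of $F$. If $\omega_j\le\pi/P$, integrating the Fourier series of $\Pi$ term by term gives $|\int_0^T\Pi\sin\omega_jt\,dt|\le C$. For these $j$, we get $|m_j|\le CT^{-1/2}$ and $e_j\le C$. For the other $j$, we have $e_j\ge c$ when $T$ is large, so $|a_j|\le C|m_j|$. By (2.2),
$$\|a\|^2\le\frac CT\sum_jq_j^{-2}+CT\le\frac CT\big(q_1^{-2}+\bar\tau q_1^{-3/2}\big)+CT=O(\tau).\qquad∎$$

*Proof of Theorem 4.2.*

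**Part (a).** By (4.3),
$$D\le(4\sqrt r)^{1/3}(\beta\bar\tau r^{-1/4})^{2/3}\le C\bar\tau^{2/3}.$$
Now apply (4.2).

**The scaling limit.** Regard $D$ as a function of $q_1$ and $r$. Suppose that $\tau\to\infty$ and $\tau^{2/3}q_1\to\delta^2$ with $0<\delta<\infty$, and put $z=1/(4\delta)$. Lemma 2.2 and dominated convergence give
$$\tau^{-4/3}\sum_jw_j\to\frac1\pi\int_0^\infty\frac{dp}{2(p^2+\delta^2)}=z.\tag{D.1}$$
If also $\tau^{-4/3}r\to z$, then
$$\tau^{-2/3}D\to\mathcal G(z).\tag{D.2}$$

To see this, note that $H_r(q,\zeta)=H_{r/x^2}(xq,x\zeta)$ for $x>0$, and take $x=\tau^{2/3}$. Along any sequence with $\zeta\in[0,q_1]$ and $\tau^{2/3}\zeta$ convergent, the normalized sum in (4.1) is a Riemann sum for the integral defining $\mathcal G$. Dominated convergence applies by (2.2), (C.1), and the bound $H_r(q,\zeta)\ge-\zeta^2/q^2$ for $q\ge2\zeta$, which follows from (C.3). Since the rescaled $\zeta$ ranges over a bounded interval, the maxima converge as well.

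**The function $\mathcal G$.** Taking $\zeta=0$ shows that $\mathcal G>0$. The integral defining $\mathcal G$ is concave in $\zeta$. By (C.2) and (C.4), its derivative at $\zeta=\delta^2$ is
$$z-\frac{\sqrt{z/8}\,(2/z)^{1/4}}\pi\int_0^1\sqrt{1/y-y}\;dy\ \ge\ z-\frac{2^{-1/4}}\pi z^{1/4}.$$
This is positive for $z\ge0.18$. For such $z$ the maximum is at $\zeta=\delta^2$, and (C.3) and (C.5) give
$$\mathcal G(z)=\beta z^{-1/4}+\frac1{2\pi}\int_0^\infty\Big(\frac{\delta^2}{p^2+\delta^2}+\log\frac{p^2}{p^2+\delta^2}\Big)dp=\beta z^{-1/4}-\frac1{16z}.$$
This expression is largest at $z_*$, where it equals $c_*$. For $z\le0.18$, (C.1) gives
$$\mathcal G(z)\le\frac1{2\pi z}\int_0^\infty\frac{dp}{(p^2+\delta^2)^2}=8z^2<0.26<c_*.$$

**Part (b).** Take any sequence of models satisfying (H) with $\tau\to\infty$. Pass to a subsequence along which $\tau^{2/3}q_1$ converges in $[0,\infty]$.

- If the limit is $\infty$, then $D\le1/q_1=o(\tau^{2/3})$.
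- If the limit is $0$, then $\tau^{-4/3}r\to\infty$ by (D.1) and monotonicity in $q_1$. Hence $D\le\beta\bar\tau r^{-1/4}=o(\tau^{2/3})$.
- Otherwise, use that $D$ is nonincreasing in $r$ and that $r\ge\sum_jw_j$. Then (D.1) and (D.2) give $\limsup\tau^{-2/3}D\le c_*$.

With (4.2), this proves the upper bound.

For the lower bound, take $F=0$ and $x_0=0$, so that $a=0$. Choose $\lambda_L$ so that (3.1) holds with $q_1=(4z_*)^{-2}\tau^{-2/3}$. Then $r\sim z_*\tau^{4/3}$ and $D\sim c_*\tau^{2/3}$. By (4.2), $\Gamma\sim c_*\tau^{2/3}$.

**Part (c).** Since $\alpha_1\to(\kappa_L\kappa_F)^{-2}$, the hypothesis on $\lambda_L$ says that $s\sim z\tau^{4/3}$. Fix $\delta'>0$. By Lemma D.1 and (D.1), the increasing function $\sqrt\theta\,\Lambda'(\theta)$ equals $(1/(4\delta')+o(1))\tau^{4/3}$ at $1-\theta=\delta'^2\tau^{-2/3}$.

The solution of (3.1) therefore satisfies
$$\tau^{2/3}q_1\to(4z)^{-2},\qquad r\sim z\tau^{4/3},\qquad \|a\|=O(\tau^{1/2}).$$
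All error terms in (4.2) are then $o(\tau^{2/3})$, and (D.2) completes the proof. ∎
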